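# The Memory Cost of Two-Sided Dimension Reduction: A Sharp Rate for Weak Signals in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage methods for groups of matrices, such as the adjusted population value decomposition (APVD), summarize each subject separately and estimate common left and right subspaces from the summaries. We determine the best accuracy of any such method when the individual signals are weak. There are $I$ matrices of size $m\times n$, with $m\ge n$ and $n$ large, observed in standard Gaussian noise. The two subspaces have the same fixed dimension, and the signal singular values lie in $[s,2s]$ with $s^2\le(1-\delta)\sqrt{mn}$. Each matrix is reduced to $B$ bits, $n\le B\le mn$, and shared randomness is allowed. We prove that the minimax squared subspace error has order
$$\min\Big\{1,\frac{m(1+\lambda)}{I\lambda^2}\Big\},\qquad \lambda=\frac{s^2B}{mn}.$$
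Optimal compression thus has the same effect as multiplying the signal energy by the number of bits per entry. For $\lambda<1$, the information in a summary grows quadratically with its length. For rank one and $1\le s^2\le n/64$, APVD with any tuning needs at least order $n/s^2$ times the memory of a scheme that chooses the number and length of its summaries well.

*Keywords:* Dimension reduction, Matrix-valued data, Memory constraints, Minimax rate

## 1. Introduction

Imaging studies produce one large matrix per subject, and the whole collection may not fit in memory. A common response is to summarize the subjects one at a time and to carry out the group analysis on the summaries. This raises a basic question: how much accuracy does a given amount of memory allow?

Two-sided methods represent all subjects in one left basis and one right basis. The *generalized low rank approximations of matrices* (GLRAM) of Ye [1] fit these bases by least squares. The *two-dimensional singular value decomposition* (2DSVD) of Ding and Ye [2] obtains them from two covariance matrices. Both use all the data. The *population value decomposition* (PVD) of Crainiceanu et al. [3] keeps only a few singular vectors per subject. Wang, Shen and Truong [4] weighted these vectors by their singular values to obtain APVD. They found it about as accurate as GLRAM in their experiments, and recommended keeping as many vectors as the target rank.

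Their error bound is expressed through the variance that the truncations retain. It does not say whether a different summary would be better. The question is hardest when one subject reveals little about the bases, which is also when a group analysis is most needed.

We answer it in that regime, for Gaussian noise and equal fixed ranks. Our lower bound covers every way of reducing the subjects separately to $B$ bits each, and a simple procedure attains it without logarithmic loss. For weak signals and short summaries, doubling $B$ is worth as much as quadrupling the number of subjects. A fixed memory is then better spent on fewer subjects stored in more detail.

Section 2 gives the model and reviews earlier results. Section 3 describes the procedure, Section 4 states the theorems, and Section 5 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. The model

We observe
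$$X_i=LW_iR^T+E_i,\qquad i=1,\dots,I. \tag{1}$$
The matrices $L\in\mathbb R^{m\times r}$ and $R\in\mathbb R^{n\times r}$ have orthonormal columns, and all entries of the $E_i$ are independent $N(0,1)$. The class $\mathcal P(s)$ consists of all $(L,R,W_1,\dots,W_I)$ such that every $W_i\in\mathbb R^{r\times r}$ has its singular values in $[s,2s]$.

A *$B$-bit scheme* consists of summaries $M_i=f_i(X_i,\omega)\in\{0,1\}^B$ and an estimator $(\hat L,\hat R)$ computed from $(M_1,\dots,M_I,\omega)$. Here $\omega$ is shared randomness, independent of the data. All maps are arbitrary measurable functions and may depend on $s$.

As in [4], let $D(\hat L,L)=\|\hat L\hat L^T-LL^T\|$, where $\|\cdot\|$ is the spectral norm. The *risk* of a scheme is
$$\sup_{\mathcal P(s)}\ \mathbb E\big[D(\hat L,L)^2+D(\hat R,R)^2\big].$$

Fix $r\ge1$ and $\delta\in(0,1)$. The positive constants $c,C,n_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r$ and $\delta$. Our standing conditions are
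$$m\ge n\ge n_0,\qquad 0<s^2\le(1-\delta)\sqrt{mn},\qquad n\le B\le mn. \tag{2}$$
There is no restriction on $I$ or on how large $m/n$ is. The value $s^2=\sqrt{mn}$ is the spectral threshold: below it, the leading singular vectors of a single matrix are asymptotically orthogonal to the signal [5]. We write
$$\lambda=\frac{s^2B}{mn},\qquad \rho(x)=\min\Big\{1,\frac{m(1+x)}{Ix^2}\Big\}.$$

### 2.2. Review of existing methods and results

GLRAM maximizes $\sum_i\|L^TX_iR\|_F^2$, usually by alternating eigenvector updates of $L$ and $R$. Let $\tilde U_i$ and $\tilde D_i$ contain the first $k$ left singular vectors and singular values of $X_i$. PVD estimates $L$ by the leading eigenvectors of $\sum_i\tilde U_i\tilde U_i^T$, and APVD uses $\sum_i\tilde U_i\tilde D_i^2\tilde U_i^T$. For $k=n$, APVD is 2DSVD.

For uncompressed data, minimax rates in related multilinear models are given in [6, 7]. Fan et al. [8] analyze the aggregation of local eigenspaces when local samples are large. Li et al. [9] and Baharav et al. [10] describe its deterioration below the spectral threshold in proportional asymptotics. These last three papers concern particular estimators.

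A quadratic effect of compression is known for linear measurements. Azizyan et al. [11] show that randomly projecting vectors onto a fraction $\phi$ of their dimension multiplies the effective sample size for covariance estimation by about $\phi^2$. That result does not cover nonlinear summaries such as singular vectors.

For arbitrary summaries, the closest work is that of Barnes, Han and Özgür [12]. They bound the trace of the Fisher information by a multiple of $B$ for sub-Gaussian scores, and of $B^2$ for sub-exponential scores. These bounds hold at every fixed parameter, so they also apply to an encoder that knows $R$ and needs to describe only $X_iR$. In model (1) they show no loss once $B$ is of order $m$, the size of one singular vector. Dudeja and Hsu [13] prove communication lower bounds for tensor PCA and related problems, with the aim of limiting memory-bounded algorithms. To our knowledge, the optimal rate for (1) as a function of $B$ was not previously known.

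## 3. GLRAM on sign summaries

### 3.1. The algorithm

Put $d=mn$. The first step below is a standard one-bit encoding; see [14] for sparse vectors and [15] for a related use in subspace learning.

---

**Algorithm 1**

1. Using $\omega$, draw independent uniformly distributed matrices $O_i\in\mathbb R^{B\times d}$ with orthonormal rows. Store $M_i=\operatorname{sign}(O_i\operatorname{vec}X_i)\in\{-1,1\}^B$.
2. Define $\tilde X_i\in\mathbb R^{m\times n}$ by $\operatorname{vec}\tilde X_i=\sqrt{d/B}\,O_i^TM_i$. Return a maximizer $(\hat L,\hat R)$ of $\sum_i\|\hat L^T\tilde X_i\hat R\|_F^2$ over matrices with $r$ orthonormal columns.

---

### 3.2. Memory and computation

The summaries occupy $IB$ bits, and a GLRAM update can decode them one at a time. Our accounting excludes shared randomness and working space. The dense matrices $O_i$ and the global maximization serve to establish the optimal rate, and we make no claim about running time.

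### 3.3. Connection with GLRAM

For the raw data, $\operatorname{vec}X_i$ has second moment matrix $\mathrm{Id}+\mu_i\mu_i^T$, where $\mu_i=\operatorname{vec}(LW_iR^T)$. Decoding preserves this form and weakens the signal.

**Proposition 1.** *Under (2), for every parameter in $\mathcal P(s)$, there are scalars $\alpha_i$ and $\gamma_i\ge cB/(mn)$ such that*
$$\mathbb E\big[\operatorname{vec}\tilde X_i(\operatorname{vec}\tilde X_i)^T\big]=\alpha_i\,\mathrm{Id}+\gamma_i\,\mu_i\mu_i^T .$$

## 4. Theoretical properties

### 4.1. The optimal rate for a given summary length

The main result is the following lower bound.

**Theorem 1.** *Under (2), every $B$-bit scheme satisfies*
$$\sup_{\mathcal P(s)}\mathbb E\,D(\hat L,L)^2\ge c\,\rho(\lambda).$$
*This remains true if $R$ is disclosed to the estimator after the summaries have been formed. Estimators with access to the uncompressed data satisfy the same bound with $s^2$ in place of $\lambda$.*

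**Theorem 2.** *Under (2), Algorithm 1 has risk at most $C\rho(\lambda)$. The same holds if its maximization is replaced by one GLRAM update of $L$ and then of $R$, started from any $R_0$ with $D(R_0,R)\le1/2$.*

Hence the minimax risk has order $\rho(s^2)$ without compression and order $\rho(s^2B/(mn))$ with $B$ bits per subject.

The proof of Theorem 1 has two main steps. Consider rank one, with right vector $v$. The encoder cannot locate $v$, so its summary carries only about $B/n$ units of information about the relevant column $Xv$. A bound on the average information is not enough here, because an encoder that occasionally described $Xv$ very well could beat the quadratic rate. We exclude this by bounding the second moment of the information density.

The second step uses the unknown sign of the coefficient $W_i$. It cancels the first-order effect of the summary, and what remains is quadratic in the information density.

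### 4.2. Consequences for PVD and APVD

**Theorem 3.** *Let $r=1$, $m\ge n\ge n_0$, $0<s^2\le n/64$ and $1\le k\le n$. Suppose that $\hat L$ depends on the data only through the exact matrices $\tilde U_i\tilde D_i^2\tilde U_i^T$, as PVD and APVD do. Then*
$$\sup_{\mathcal P(s)}\mathbb E\,D(\hat L,L)^2\ge c\min\Big\{1,\frac{mn^2}{Iks^4}\Big\}.$$

These methods store at least $km$ numbers per subject. Give Algorithm 1 only $B=km$ bits, so that $\lambda=s^2k/n$. For large $I$, the bound in Theorem 3 exceeds $\rho(\lambda)$ by a factor of order $k/(1+\lambda)\asymp\min\{k,n/s^2\}$.

We can also fix the total memory and let the number of subjects vary.

**Corollary 1.** *(a) Under (2), the minimax risk with total memory $T=IB$ has order*
$$\min\Big\{1,\ \frac{m^2n}{Ts^2}\Big(1+\frac{mn}{Bs^2}\Big)\Big\}.$$

*(b) Let $r=1$, $m\ge n\ge n_0$ and $1\le s^2\le n/64$. For every $k$ and $I$ with $Ikm\le T$, the risks of PVD and APVD are at least $c\min\{1,m^2n^2/(Ts^4)\}$. Algorithm 1 with $B=\lceil mn/s^2\rceil\le T$ and $\lfloor T/B\rfloor$ subjects has risk at most $Cm^2n/(Ts^2)$.*

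Both parts follow from Theorems 1–3 by substitution. In the setting of (b), part (a) shows that summaries of order $m$ bits lose a factor $n/s^2$ in total memory, however they are designed. At fixed numerical precision, this is the length recommended in [4]. Part (b) shows that increasing $k$ does not recover this factor for APVD.

## 5. Conclusions

For Gaussian noise and equal fixed ranks, we have found the optimal accuracy of subject-wise compression under (2). Random sign summaries followed by GLRAM attain it. When $\lambda<1$, information grows quadratically with summary length, so memory should be concentrated on fewer subjects.

The results concern summaries of fixed length formed without interaction between subjects. They make no claim at or above the spectral threshold. The computational cost of attaining the rate without a good starting point is also left open.

## Appendix A. Proofs

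We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $P_u^\perp$ for the projection onto $u^\perp$. Standard facts on nets and on Gaussian and Bernstein concentration can be found in [16].

### A.1. The upper bound

**Proof of Proposition 1.** Drop the index $i$. Put $x=\operatorname{vec}X$, $\hat x=x/|x|$ and $\tilde x=\operatorname{vec}\tilde X$. Given $x$, the law of $\tilde x$ is invariant under orthogonal maps fixing $x$. Moreover $|\tilde x|^2=d$, and
$$\mathbb E[\langle\tilde x,\hat x\rangle^2\mid x]=\frac dB\,\mathbb E\|O\hat x\|_1^2=1+\frac2\pi(B-1).$$
Therefore $\mathbb E[\tilde x\tilde x^T\mid x]$ is a constant multiple of the identity plus $\frac{2(B-1)d}{\pi(d-1)}\hat x\hat x^T$.

Choose coordinates with $\mu=|\mu|e_1$. By symmetry, $\mathbb E\hat x\hat x^T$ is a multiple of the identity plus $\mathbb E(\hat x_1^2-\hat x_2^2)\,e_1e_1^T$. Using $|x|^{-2}=\int_0^\infty e^{-t|x|^2}dt$, we get
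$$\mathbb E(\hat x_1^2-\hat x_2^2)=|\mu|^2\int_0^\infty(1+2t)^{-2-d/2}e^{-t|\mu|^2/(1+2t)}dt\ge\frac{|\mu|^2}{d+4+|\mu|^2}.$$
Since $|\mu|^2\le4rs^2\lesssim d$, the claim follows. ∎

**Proof of Theorem 2.** Let $\hat\mu_i=\mu_i/|\mu_i|$, and decompose $\tilde x_i=a_i\hat\mu_i+N_i$ with $N_i\perp\mu_i$. Given $a_i$, the vector $N_i$ is uniform on a sphere of radius at most $\sqrt d$ in $\mu_i^\perp$. It is therefore conditionally centered and sub-Gaussian with an absolute constant.

We first bound the moments of $a_i$. The variable $\langle\tilde x,\hat x\rangle$ is independent of $x$ and lies in $[0,\sqrt d\,|O\hat x|]$, so its fourth moment is at most $3B^2$. Also
$$\mathbb E\hat x_1^4\le\mathbb E x_1^4\cdot\mathbb E(\chi^2_{d-1})^{-2}\lesssim(1+s^2)^2/d^2 .$$
The part of $\tilde x$ orthogonal to $\hat x$ is conditionally sub-Gaussian with an absolute constant. Together these facts give $\mathbb Ea_i^4\lesssim(1+\lambda)^2$.

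Let $G=I^{-1}\sum_i\tilde x_i\tilde x_i^T$. Let $\varepsilon$ be the supremum of $|\langle H,(G-\mathbb EG)H'\rangle|$ over vectorized rank-one matrices $H,H'$ of unit norm. We have
$$G-\mathbb EG=\frac1I\sum_i\Big[(a_i^2-\mathbb Ea_i^2)\hat\mu_i\hat\mu_i^T+a_i(\hat\mu_iN_i^T+N_i\hat\mu_i^T)+(N_iN_i^T-\mathbb EN_iN_i^T)\Big].$$

The first average has expected squared Frobenius norm $\lesssim(1+\lambda)^2/I$. The other two define four-linear forms on unit spheres, whose suprema are at most twice their maxima over a net of size $e^{Cm}$. Given the $a_i$, each value of the second form is sub-Gaussian with variance parameter $\lesssim\sum_ia_i^2/I^2$. Bernstein's inequality applies to the third. Since $\lambda\le s^2\le m$, a union bound gives
$$\mathbb E\varepsilon^2\lesssim\frac{m(1+\lambda)}I+\frac{m^2}{I^2}. \tag{A.1}$$

Let $P,Q,\hat P,\hat Q$ project onto the spans of $L,R,\hat L,\hat R$. Put $D_L=\|\hat P-P\|$ and $D_R=\|\hat Q-Q\|$. With $\Theta_i=LW_iR^T$, Proposition 1 gives
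$$\langle\mathbb EG,\,Q\otimes P-\hat Q\otimes\hat P\rangle=\frac1I\sum_i\gamma_i\|\Theta_i-\hat P\Theta_i\hat Q\|_F^2\ge c\lambda\max\{D_L^2,D_R^2\}.$$
By optimality of $(\hat L,\hat R)$, the left side is at most
$$\langle G-\mathbb EG,\,\hat Q\otimes\hat P-Q\otimes P\rangle\le\varepsilon r\big(\|\hat P-P\|_*+\|\hat Q-Q\|_*\big)\le2r^2\varepsilon(D_L+D_R).$$
Thus $D_L+D_R\lesssim\varepsilon/\lambda$. With $\xi=m(1+\lambda)/(I\lambda^2)$, (A.1) bounds the risk by $\min\{2,C(\xi+\xi^2)\}\lesssim\rho(\lambda)$.

For the last assertion put $Q_0=R_0R_0^T$. The singular values of $R^TR_0$ are at least $\sqrt3/2$, so
$$\langle\mathbb EG,\,Q_0\otimes(P-\hat P)\rangle=\frac1I\sum_i\gamma_i\|(\mathrm{Id}-\hat P)\Theta_iR_0\|_F^2\ge c\lambda D_L^2 .$$
The same comparison gives $D_L\lesssim\varepsilon/\lambda$. If $D_L\le1/2$, repeat the argument for the update of $R$. Otherwise $D_R\le1\lesssim\varepsilon/\lambda$. ∎

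### A.2. Four lemmas

The first lemma is a spherical form of the van Trees inequality [17], applied to summaries as in [12].

**Lemma 1.** *Let $m\ge4$, let $u$ be uniform on $S^{m-1}$, and let $X_i=uq_i^T+E_i$. Assume that $u$, the noise, and $(\omega,q_1,\dots,q_I)$ are independent, and that the $q_i$ are independent given $\omega$. Let $M_i$ be a function of $(X_i,\omega)$, and put*
$$S_i=P_u^\perp X_iq_i,\qquad J_i=\mathbb E\big|\mathbb E[S_i\mid u,\omega,M_i]\big|^2 .$$
*Then every unit vector $\hat u$ computed from $(M_1,\dots,M_I,\omega)$ satisfies*
$$\mathbb E\,D(\hat u,u)^2\ge\tfrac14\min\Big\{1,\ m^2\Big/\sum_iJ_i\Big\}.$$

*Proof.* Given all $X_i$, all $q_i$ and $\omega$, the density of $u$ is proportional to $\exp(\sum_iu^TX_iq_i)$. For symmetric $A$, the vector field $P_u^\perp Au$ has spherical divergence $\operatorname{tr}A-m\,u^TAu$. Integration by parts gives, for any bounded symmetric $A$ depending on the data and $\omega$,
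$$\mathbb E[m\,u^TAu-\operatorname{tr}A]=\mathbb E\Big\langle P_u^\perp Au,\sum_iS_i\Big\rangle. \tag{A.2}$$

Take $A=\hat u\hat u^T$ and $\ell=\mathbb ED(\hat u,u)^2$, so that $\mathbb E|P_u^\perp Au|^2\le\ell$. Given $(u,\omega)$, the pairs $(S_i,M_i)$ are independent and the $S_i$ are centered. We may therefore replace each $S_i$ in (A.2) by $\mathbb E[S_i\mid u,\omega,M_i]$, and these vectors are orthogonal in $L^2$. Hence $m(1-\ell)-1\le(\ell\sum_iJ_i)^{1/2}$. If $\ell\le1/4$, the left side is at least $m/2$. ∎

The second lemma uses two published results.

* **Brascamp–Lieb inequality on $SO(m)$** [18, Proposition 9]. Let $U$ be Haar distributed, and let $\eta_j$ be fixed unit vectors with $\sum_j\eta_j\eta_j^T\preceq K\,\mathrm{Id}$. Then, for measurable sets $\mathcal S_j$,
$$\mathbb P(U\eta_j\in\mathcal S_j\text{ for all }j)\le\prod_j\mathbb P(U\eta_j\in\mathcal S_j)^{1/(2K)}. \tag{A.3}$$
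* **Upper barrier step** [19, Lemma 3.3]. Let $A\prec t\,\mathrm{Id}$ be symmetric, let $t'>t$, and put $\Phi_t(A)=\operatorname{tr}(t\,\mathrm{Id}-A)^{-1}$. Suppose that
$$\frac{\eta^T(t'\mathrm{Id}-A)^{-2}\eta}{\Phi_t(A)-\Phi_{t'}(A)}+\eta^T(t'\mathrm{Id}-A)^{-1}\eta\le1. \tag{A.4}$$
Then $A+\eta\eta^T\prec t'\mathrm{Id}$ and $\Phi_{t'}(A+\eta\eta^T)\le\Phi_t(A)$.

The use of this barrier with random vectors goes back to Srivastava and Vershynin [20].

**Lemma 2.** *Let $U$ be Haar distributed on $SO(m)$, and let $M$ be a function of $U$ with at most $2^B$ values. Let $\eta$ be an independent random unit vector in a fixed $n$-dimensional subspace, and put*
$$\kappa=\sup_{|e|=1}\big(\mathbb E\langle\eta,e\rangle^6\big)^{1/3}.$$
*Let $f_{M,\eta}$ be the conditional density of $U\eta$ given $(M,\eta)$, relative to the uniform law on the sphere. Then*
$$\mathbb E\big(\log f_{M,\eta}(U\eta)\big)_+^2\lesssim(n\kappa)^2(1+B/n)^2 .$$

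*Proof.* Fix $\alpha\in(0,1/2)$. Put $\kappa'=\kappa\alpha^{-1/3}$ and $K=8n\kappa'$, and let $\eta_1,\dots,\eta_n$ be independent copies of $\eta$. We claim that every set $\mathcal A$ with $\mathbb P(\eta\in\mathcal A)\ge\alpha$ satisfies
$$\mathbb P\Big(\eta_1,\dots,\eta_n\in\mathcal A,\ \ \sum_j\eta_j\eta_j^T\preceq K\,\mathrm{Id}\Big)\ge(\alpha/2)^n. \tag{A.5}$$

By Hölder's inequality, $\mathbb E[\eta\eta^T\mid\eta\in\mathcal A]\preceq\kappa'\,\mathrm{Id}$. Work in the $n$-dimensional subspace, and start from $A=0$ and $t=4n\kappa'$, so that $\Phi_t(A)=1/(4\kappa')$. At each step take $t'=t+4\kappa'$. We have
$$\Phi_t(A)-\Phi_{t'}(A)\ge4\kappa'\operatorname{tr}(t'\mathrm{Id}-A)^{-2}.$$
As long as $\Phi_t(A)\le1/(4\kappa')$, the left side of (A.4) therefore has mean at most $1/2$ given $\eta\in\mathcal A$. By Markov's inequality, each new vector lies in $\mathcal A$ and satisfies (A.4) with probability at least $\alpha/2$. After $n$ such steps $t=K$, which proves (A.5).

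For $a>0$ and a value $\nu$ of $M$ of positive probability, let $\mathcal S_{\nu,\eta}=\{f_{\nu,\eta}>e^a\}$. This set has uniform measure at most $e^{-a}$. Define
$$p_\nu(U)=\mathbb P(U\eta\in\mathcal S_{\nu,\eta}\mid U).$$
Consider the event that $U\eta_j\in\mathcal S_{\nu,\eta_j}$ for all $j$ and $\sum_j\eta_j\eta_j^T\preceq K\,\mathrm{Id}$. Condition on $U$ and apply (A.5) to bound its probability from below. Condition on the $\eta_j$ and apply (A.3) to bound it from above. This gives
$$(\alpha/2)^n\,\mathbb P(p_\nu(U)\ge\alpha)\le e^{-na/(2K)} .$$

A union bound over $\nu$ now yields
$$\mathbb P\big(\log f_{M,\eta}(U\eta)>a\big)=\mathbb E\,p_M(U)\le\alpha+2^B(2/\alpha)^ne^{-na/(2K)} .$$
The right side is at most $2\alpha$ for
$$a=a(\alpha)=16\,n\kappa\,\alpha^{-1/3}\big(B/n+2\log(2/\alpha)\big).$$
Integrating the squared quantile function bounds the required moment by $2\int_0^{1/2}a(\alpha)^2d\alpha$, which has the stated order. ∎

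The third lemma converts this moment into a bound on the score. Its proof uses the filtering equations of stochastic localization [21]. The covariance estimate in it is a Gaussian entropy analogue of the level-two inequality of Talagrand [22].

**Lemma 3.** *Let $\hat z$ have density $f$ relative to the uniform law on $S^{m-1}$. Let $w$ be a uniform sign and $g\sim N(0,\mathrm{Id}_m)$, with all three independent. For $\tau>0$ and $0<\theta\le1$, put $z=w\tau\hat z$, $h=\sqrt\theta z+g$, and*
$$\Lambda=1+\mathbb E(\log f(\hat z))_+^2+(\tau-\sqrt m)^4 .$$
*Then $\mathbb E\,|P_h^\perp\mathbb E[z\mid h]|^2\lesssim\min\{\theta\Lambda,\sqrt\Lambda\}$.*

*Proof. Step 1: data processing.* Suppose that a law $\mathsf P$ has log-density $l$ relative to $\mathsf Q$. Apply the same measurable map to both, and let $l'$ be the resulting log-density. The event $\{l'>a\}$ has $\mathsf Q$-probability at most $e^{-a}$. Hence $\mathsf P(l'>a)\le\mathsf P(l>a/2)+e^{-a/2}$, and
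$$\mathbb E_{\mathsf P}(l')_+^2\le4\,\mathbb E_{\mathsf P}\,l_+^2+8. \tag{A.6}$$

*Step 2: passing to a Gaussian reference law.* Let $Y_t=tz+\beta_t$ for an independent Brownian motion $\beta$. We may take $h=Y_\theta/\sqrt\theta$. Put $x=Y_2/\sqrt6$, and let $F$ be its density relative to $N(0,\mathrm{Id})$.

Let $\chi$ be an independent variable distributed as $|g|$. Compare the law of $(\hat z,w,\chi,Y_2)$ with the reference law under which $\hat z$ is uniform and $Y_2=2w\chi\hat z+\beta_2$. Under the reference law, $x$ is standard Gaussian. Under the true law, the log-density equals
$$\log f(\hat z)+(\tau-\chi)\langle\beta_2,w\hat z\rangle+(\tau-\chi)^2 .$$
Since $\mathbb E(\chi-\sqrt m)^4\lesssim1$, (A.6) gives $\mathbb E(\log F(x))_+^2\lesssim\Lambda$.

By the Brownian bridge formula, $Y_\theta$ equals $(\theta/2)Y_2$ plus independent Gaussian noise of variance $\theta(2-\theta)/2$. Up to a scalar, it is thus the value at time $t_0=3\theta/(2-\theta)\le3\theta$ of
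$$Z_t=tx+\beta'_t,$$
where $\beta'$ is a Brownian motion independent of $x$. Also $\mathbb E[Y_2\mid Y_\theta]=Y_\theta+(2-\theta)\mathbb E[z\mid Y_\theta]$. Define
$$\bar x_t=\mathbb E[x\mid Z_t],\qquad\Gamma_t=\operatorname{Cov}(x\mid Z_t),\qquad e_t=(1+t)\bar x_t-Z_t .$$
The projection $P_h^\perp$ annihilates $Y_\theta$ and $Z_{t_0}$, so
$$|P_h^\perp\mathbb E[z\mid h]|\le\sqrt6\,|e_{t_0}|. \tag{A.7}$$

*Step 3: the posterior entropy.* Let $F_t$ be the density of $Z_t$ relative to its law for standard Gaussian $x$. Given $Z_t$, consider $\sqrt{1+t}\,\big(x-Z_t/(1+t)\big)$. It has mean $e_t/\sqrt{1+t}$ and covariance $(1+t)\Gamma_t$. By Bayes' formula, its relative entropy with respect to $N(0,\mathrm{Id})$ is
$$H_t=\mathbb E[\log F(x)\mid Z_t]-\log F_t(Z_t).$$
Since $\mathbb P(F_t(Z_t)\le e^{-a})\le e^{-a}$, Step 2 gives $\mathbb EH_t^2\lesssim\Lambda$.

Let $c_j$ be the eigenvalues of $(1+t)\Gamma_t$. Gaussian laws maximize entropy for a given covariance, so
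$$H_t\ge\frac{|e_t|^2}{2(1+t)}+\frac12\sum_j(c_j-1-\log c_j).$$
Using $c_j-1-\log c_j\ge\frac14\min\{|c_j-1|,|c_j-1|^2\}$, we obtain
$$|e_t|^2\le2(1+t)H_t,\qquad\|(1+t)\Gamma_t-\mathrm{Id}\|_F^2\le8H_t+64H_t^2. \tag{A.8}$$
The first inequality gives $\mathbb E|e_{t_0}|^2\lesssim\sqrt\Lambda$.

*Step 4: using the sign.* The filtering equations are $dZ_t=\bar x_t\,dt+d\bar\beta_t$ and $d\bar x_t=\Gamma_t\,d\bar\beta_t$, where $\bar\beta$ is a Brownian motion. Therefore
$$de_t=\big((1+t)\Gamma_t-\mathrm{Id}\big)\,d\bar\beta_t .$$
The random sign $w$ gives $e_0=\mathbb Ex=0$. Itô's isometry and (A.8) yield $\mathbb E|e_{t_0}|^2\lesssim t_0\Lambda\lesssim\theta\Lambda$. Substitute the two bounds in (A.7). ∎

The last lemma is where the spectral threshold enters. It says that the posterior law of the right vector is spread out.

**Lemma 4.** *Let $m\ge n\ge n_0$ and $0<\theta\le(1-\delta)\sqrt{n/m}$. Let $X=\sqrt\theta\,hv^T+E$, where $h\sim N(0,\mathrm{Id}_m)$, $v$ is uniform on $S^{n-1}$, and $h,v,E$ are independent. Take a singular value decomposition $X=U\Sigma V^T$ with $\Sigma\in\mathbb R^{m\times n}$, and put*
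$$\zeta=V^Tv,\qquad\eta=\frac{\Sigma\zeta}{|\Sigma\zeta|},\qquad\kappa(\Sigma)=\sup_{|e|=1}\mathbb E[\langle\eta,e\rangle^6\mid\Sigma]^{1/3}.$$
*Then $\mathbb E(n\kappa(\Sigma))^2\lesssim1$.*

*Proof.* Write $\sigma_j$ for the singular values, and put $\psi=\theta/(1+\theta)$ and $\epsilon=\delta^2/24$. Given $v$, the rows of $X$ are independent $N(0,\mathrm{Id}+\theta vv^T)$. Given $X$, the density of $\zeta$ is therefore proportional to $\exp(\psi|\Sigma\zeta|^2/2)$. Marginally, $|\Sigma\zeta|^2=|Xv|^2\sim(1+\theta)\chi^2_m$.

*The largest singular value.* With probability at least $1-e^{-cm}$, the number $s_h=\sqrt\theta|h|$ satisfies $s_h^2\le\sqrt{mn}$. Condition on such an $h$ and on $v$. Apply the Sudakov–Fernique inequality for processes with equal means [23, Theorem 2.2.3]. It lets us replace $x^TEy$ by $\langle g,x\rangle+\langle g',y\rangle$, with $g,g'$ standard Gaussian, in $\sigma_1=\max_{|x|=|y|=1}x^TXy$. Let $a$ and $b$ denote the sizes of the components of $x$ and $y$ along $h$ and $v$. Then
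$$\mathbb E[\sigma_1\mid h,v]\le4+\max_{a,b\in[0,1]}\Big\{s_hab+\sqrt{m(1-a^2)}+\sqrt{n(1-b^2)}\Big\}\le4+\sqrt m+\sqrt n,$$
because $s_hab\le(\sqrt m\,a^2+\sqrt n\,b^2)/2$. By Gaussian concentration, with probability at least $1-Ce^{-cn}$,
$$\sigma_1^2\le(\sqrt m+\sqrt n)^2+5\epsilon\sqrt{mn}\le9m. \tag{A.9}$$

*A good event.* Put $\Delta=\theta\big((1+\theta)m-\epsilon\sqrt{mn}-|\Sigma\zeta|^2\big)_+$. The lower tail of $\chi_m^2$ gives $\mathbb E\Delta\lesssim\theta\sqrt m\,e^{-cn}\le\sqrt n\,e^{-cn}$. Call $\Sigma$ good if (A.9) holds and
$$\mathbb E[\Delta\mid\Sigma]\le n^{-2},\qquad\mathbb P(|\Sigma\zeta|^2<m/2\mid\Sigma)\le n^{-3}.$$
By Markov's inequality, $\Sigma$ is good except with probability $Ce^{-cn}$. Since $\kappa\le1$, it remains to prove $\kappa\lesssim1/n$ for good $\Sigma$.

*Moments.* Fix a good $\Sigma$; all expectations below are conditional on it. Integration by parts with the field $\zeta_j^{2p-1}P_\zeta^\perp e_j$ gives
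$$\mathbb E\Big[\zeta_j^{2p}\big(n+2p-2-\psi(\sigma_j^2-|\Sigma\zeta|^2)\big)\Big]=(2p-1)\,\mathbb E\zeta_j^{2p-2}.$$
By (A.9) and $\theta\sqrt{mn}\le n$,
$$n-\psi(\sigma_j^2-|\Sigma\zeta|^2)\ge\frac{(\sqrt n-\theta\sqrt m)^2}{1+\theta}-6\epsilon n-\Delta\ge\frac{\delta^2n}4-\Delta .$$
Hence $(\delta^2n/4)\,\mathbb E\zeta_j^{2p}\le(2p-1)\mathbb E\zeta_j^{2p-2}+n^{-2}$. Taking $p=1,2,3$ in turn gives $\mathbb E\zeta_j^6\lesssim n^{-3}$.

When $|\Sigma\zeta|^2\ge m/2$ we have $\eta_j^2\le18\zeta_j^2$, so also $\mathbb E\eta_j^6\lesssim n^{-3}$. The law of $\eta$ is invariant under coordinate sign changes. Khintchine's and Jensen's inequalities then give $\mathbb E\langle\eta,e\rangle^6\le15\max_j\mathbb E\eta_j^6\lesssim n^{-3}$. ∎

### A.3. The lower bounds

**Proof of Theorem 1.** *Reduction to rank one.* Fix the first $r-1$ columns of $L$ and $R$ to be the first coordinate vectors. Take each $W_i$ diagonal, with its first $r-1$ entries equal to $s$. Only the lower right $(m-r+1)\times(n-r+1)$ block of $X_i$ then depends on unknown parameters. The other entries are independent of this block and can be included in $\omega$.

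Let $u$ be the unknown part of the last column of $L$. Let $\hat u$ be a leading eigenvector of the lower right block of $\hat L\hat L^T$. This block is within $D=D(\hat L,L)$ of $uu^T$, so its leading eigenvalue is at least $1-D$. The eigenvalue equation gives $(1-D)D(\hat u,u)\le D$, and hence $D(\hat u,u)\le2D$.

For large $n_0$, passing to the block changes $m$ and $\lambda$ by bounded factors. It preserves $B\ge n$ and the signal condition with $\delta/2$ in place of $\delta$. The argument below does not use $B\le mn$. We may therefore assume $r=1$.

*The prior.* Put $\theta=s^2/m\le(1-\delta)\sqrt{n/m}$ and $b=B/n\ge1$, so that $\lambda=\theta b$. Let
$$X_i=\sqrt\theta\,w_ihv^T+E_i,$$
where $h\sim N(0,\mathrm{Id}_m)$, $v$ is uniform on $S^{n-1}$, and the $w_i$ are uniform signs, all independent. The event $\mathcal H=\{m\le|h|^2\le4m\}$ has probability at least $1/4$, and on it the parameter belongs to $\mathcal P(s)$.

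Apply Lemma 1 conditionally on $\mathcal H$, with $u=h/|h|$, $q_i=\sqrt\theta|h|w_iv$ and side variable $(\omega,|h|,v)$. In particular, the estimator may know $v$. Dropping the index $i$ on the right, we have
$$J_i\le16\,\theta m\,\mathcal Q,\qquad\mathcal Q=\mathbb E\big|P_h^\perp\mathbb E[wXv\mid h,v,\omega,M]\big|^2, \tag{A.10}$$
where $\mathcal Q$ is computed without conditioning on $\mathcal H$. We bound it for each fixed $\omega$.

*Representation of one subject.* The pair $(X,v)$ is independent of $w$ and has the law in Lemma 4. This law is invariant under left rotations of $X$. We can therefore realize
$$X=U\Sigma V^T,$$
with $U$ Haar distributed on $SO(m)$ and independent of $(\Sigma,V,v,w)$. To see this, choose a measurable singular value decomposition with $\det U=1$, and replace its left factor by an independent Haar matrix.

Put $\tau=|Xv|/\sqrt{1+\theta}$ and $z=wXv/\sqrt{1+\theta}=w\tau U\eta$. Gaussian conditioning shows that
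$$\sqrt{1+\theta}\,h=\sqrt\theta\,z+g,$$
where $g$ may be taken standard Gaussian and independent of $(U,\Sigma,V,v,w)$.

*Combining the lemmas.* Given $(\Sigma,V)$, the summary $M$ is a function of $U$. The vector $\eta$ is independent of $U$ and lies in the span of the first $n$ coordinates. Let $\mathcal G$ be generated by $(\Sigma,V,v,M)$, and let $f$ be the density of $U\eta$ given $\mathcal G$. Lemmas 2 and 4 give
$$\mathbb E(\log f(U\eta))_+^2\lesssim b^2 .$$

The radius $\tau$ is $\mathcal G$-measurable. Marginally $\tau^2\sim\chi_m^2$, so $\mathbb E(\tau-\sqrt m)^4\lesssim1$. The variables $w$ and $g$ are independent of $(\mathcal G,U)$. Thus Lemma 3 applies conditionally on $\mathcal G$, with $\mathbb E\Lambda\lesssim b^2$. By Jensen's inequality,
$$\mathcal Q\le2\,\mathbb E\big|P_h^\perp\mathbb E[z\mid h,\mathcal G]\big|^2\lesssim\min\{\theta b^2,b\}.$$
By (A.10), $J_i\lesssim m\min\{\lambda^2,\lambda\}\asymp m\lambda^2/(1+\lambda)$. Lemma 1 now gives the bound $c\rho(\lambda)$.

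*Uncompressed data.* Fix $v$, and take $q_i=sw_iv$ and $M_i=X_i$ in Lemma 1. Then
$$\mathbb E[S_i\mid u,X_i]=s\tanh(s\,u^TX_iv)\,P_u^\perp X_iv .$$
Hence $J_i\le ms^2\min\{1,s^2(1+s^2)\}\lesssim ms^4/(1+s^2)$, which gives the bound $c\rho(s^2)$. ∎

**Proof of Theorem 3.** Take $W_i=s$, and let $L=u$ be uniform. Given $u$, the law of $M_i=\tilde U_i\tilde D_i^2\tilde U_i^T$ does not depend on $R$. The joint law of the summaries is therefore unchanged if each subject receives its own independent uniform right vector $v_i$. Apply Lemma 1 with $q_i=sv_i$, and drop the index.

Put $x=X^Tu$. Given $(X,u)$, the density of $v$ is proportional to $e^{s\langle x,v\rangle}$. Its mean is parallel to $x$, and integration by parts gives $(n-1)\mathbb Ev=s\,\mathbb EP_v^\perp x$ under this law. Consequently
$$S':=\mathbb E[S\mid X,u]=\psi\,(XX^T-|x|^2\,\mathrm{Id})u,\qquad0\le\psi\le2s^2/n,$$
where $\psi$ depends on $|x|$. Let $\Pi=\tilde U\tilde U^T$, which commutes with $XX^T$. Then
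$$|S'|\le\psi\sigma_1^2,\qquad|\Pi S'|\le\psi\sigma_1^2|\Pi u| .$$

Let $\bar S=\mathbb E[S'\mid u,M]$. It is orthogonal to $u$. By orthogonal invariance, it lies in the span of $u$ and the range of $\Pi$. Thus $(\mathrm{Id}-\Pi)\bar S$ is parallel to $(\mathrm{Id}-\Pi)u$, and
$$|(\mathrm{Id}-\Pi)\bar S|\,|(\mathrm{Id}-\Pi)u|\le|\Pi\bar S|\,|\Pi u| .$$
If $|\Pi u|^2\le1/2$, this gives $|\bar S|^2\le2|\Pi\bar S|^2$. Otherwise $|S'|^2\le2\psi^2\sigma_1^4|\Pi u|^2$. Applying Jensen's inequality in each case,
$$J=\mathbb E|\bar S|^2\le\frac{8s^4}{n^2}\,\mathbb E\big[\sigma_1^4|\Pi u|^2\big].$$

Gaussian concentration gives $\mathbb E[\sigma_1^4;\,\sigma_1>4\sqrt m]\le C$. Apply (A.2) to one subject with $A=\Pi$, and use $s^2\le n/64$:
$$m\,\mathbb E|\Pi u|^2-k=\mathbb E\langle\Pi u,S'\rangle\le\frac{2s^2}n\,\mathbb E\big[\sigma_1^2|\Pi u|^2\big]\le\frac m2\,\mathbb E|\Pi u|^2+C .$$
Hence $\mathbb E|\Pi u|^2\lesssim k/m$ and $J\lesssim mks^4/n^2$. Lemma 1 completes the proof. ∎
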